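\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\x}{\mathbf{x}}\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}\newcommand{\g}{\mathbf{g}}
\newcommand{\y}{\mathbf{y}}\newcommand{\h}{\mathbf{h}}
\newcommand{\uu}{\mathbf{u}}\newcommand{\vv}{\mathbf{v}}
\newcommand{\om}{\boldsymbol{\omega}}\newcommand{\la}{\boldsymbol{\lambda}}
\newcommand{\E}{\mathbf{E}}\newcommand{\D}{\mathbf{D}}
\newcommand{\I}{\mathbf{I}}\newcommand{\K}{\mathbf{K}}
\newcommand{\PP}{\mathbf{P}}\newcommand{\Sm}{\mathbf{S}}
\newcommand{\U}{\mathbf{U}}\newcommand{\W}{\mathbf{W}}
\newcommand{\ii}{\mathrm{i}}\newcommand{\opt}{\mathrm{opt}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\re}{Re}\DeclareMathOperator{\im}{Im}
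\allowdisplaybreaks

\begin{document}
\title{Decentralized ADMM with Bridge Nodes:\\ Exact Linear Rates for Smooth Strongly Convex Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work studies the worst-case linear rate of the decentralized alternating direction method of multipliers (ADMM) with bridge nodes, over all strongly convex objectives with a Lipschitz gradient. Let $\kappa$ be the condition number of the objective and $\gamma$ the spectral gap of the network. We prove that the worst-case convergence factor is exactly $1/(1+\delta)$, for an explicit $\delta$, whenever $\kappa\ge\max\{7,1+(16/\gamma)^{1/5}\}$ and $1/\delta$ avoids one interval of length three. The bound is global and non-asymptotic, and it needs no second derivatives. With no restriction on the network, the penalty or $\kappa$, the true value of $1/\delta$ exceeds the explicit one by at most $16/(\kappa^2\delta)+3$. These results give the optimal penalty parameter. We also show that neither the excluded interval nor a lower bound on $\gamma$ can be dispensed with. The analysis corrects the convergence theorem of Khanna and Murthy and sharpens the later bounds for the same iteration.
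\end{abstract}

\section{Introduction}
We consider a network of nodes that minimize a strongly convex cost subject to agreement between their local variables. Each node communicates only with a few designated \emph{bridge nodes}, which average the values they receive. The corresponding ADMM iteration goes back to \cite{Schizas}. It contains centralized consensus ADMM (a single bridge) and the usual decentralized ADMM (one bridge per edge) as special cases.

Khanna and Murthy \cite{KM} use this iteration in their sparse Bayesian learning algorithm CB-DSBL. Their main theorem gives a linear rate for every smooth strongly convex objective, and their second theorem tunes the penalty $\rho$ to that rate. A penalty tuned to a loose bound can be far from the best one. In this work, we therefore seek the best rate that holds over the whole function class, for a given network and a given $\rho$.

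\subsection{Related Work}
To compare earlier results, suppose that all nodes have equally many bridges. We write $\kappa$ for the condition number, $\gamma$ for the spectral gap, and $(1+\delta)^{-r}$ for the decay of the error after $r$ iterations.

Among global bounds, Shi et al.\ \cite{Shi} obtained $\delta$ of order $\min\{\gamma,\sqrt\gamma/\kappa\}$ for the edge based scheme. Their argument was adapted to bridge nodes in \cite{KM}. The constant stated there does not involve $\gamma$, and Section~\ref{sec:KM} shows that it cannot hold in general. Makhdoumi and Ozdaglar \cite{MO} reduced the dependence on $\kappa$ to a square root. Ma, Nikolakopoulos and Giannakis \cite{MNG} treated the present iteration under the name hybrid ADMM and obtained $\delta$ of order $\gamma/\sqrt\kappa$. Link weights were added in \cite{MLG}, with a bound that is attained on a particular class of problems. Giselsson and Boyd \cite{GB} proved tight rates when the constraint matrix has full row rank, which here means a single bridge. For general gossip based algorithms, the optimal order on worst-case networks is $\sqrt{\gamma/\kappa}$ \cite{Scaman}.

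Exact rates on general networks have been obtained by computing eigenvalues. Quadratic objectives are studied in \cite{Erseghe,Teixeira,FB}. Iutzeler et al.\ \cite{Iutzeler} expressed the asymptotic rate of one fixed objective, twice differentiable at the solution, as a spectral radius. The three branches of our formula already appear in their example of a ring with equal curvatures. Such computations give no bound that is uniform over the function class, and they can predict the wrong rate for it. For Nesterov's method, Pokutta and Stellato \cite{PS} showed that the worst-case exponent over the class is asymptotically only two thirds of the exponent for quadratics.

Our upper bounds use Zames--Falb multipliers \cite{ZF} in the exponentially weighted form of \cite{LRP,BLR}, and we verify them in the frequency domain, as in \cite{BLR,Gannot}. The new ingredient is an explicit multiplier that works for the whole spectrum of the network at the limiting rate. Our negative results adapt the spiral trajectories and the separation argument of \cite{PS}, together with the interpolation construction of \cite{THG}.

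\begin{table}[t]
\centering
\caption{Rate Guarantees for Consensus ADMM on General Networks}
\label{tab}
\begin{tabular}{llll}
\toprule
Reference & Objectives & Type of bound & Result\\
\midrule
\cite{Shi} & whole class & global & $\delta$ of order $\min\{\gamma,\sqrt\gamma/\kappa\}$\\
\cite{MNG} & whole class & global & $\delta$ of order $\gamma/\sqrt\kappa$\\
\cite{Iutzeler} & one twice differentiable objective & asymptotic & a spectral radius\\
This work & whole class & global & exact value \eqref{delta}, under the conditions of Theorem~\ref{thm1}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
This paper makes three contributions.
\begin{enumerate}
\item We determine the exact worst-case rate over all smooth strongly convex objectives, outside an explicit exceptional set of parameters. On that set, we determine the time constant up to a factor $1+16/\kappa^2$ and an additive term $3$. In contrast with Nesterov's method, ADMM thus loses no constant factor to nonquadratic objectives as $\kappa\to\infty$.
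\item We find the penalty that is optimal for the whole class. For instance, if $\kappa\ge1/\gamma+3$, the best achievable $\delta$ is exactly $\sqrt{\gamma/(\kappa-1+\gamma)}$.
\item We prove that exceptions do occur, so the formula cannot be extended to all parameters.
\end{enumerate}
Table~\ref{tab} summarizes the comparison. Section~\ref{sec:model} defines the iteration and its worst-case rate, and Section~\ref{sec:main} states the results. All proofs are in the Appendix.

\emph{Notation}: Vectors and matrices are set in boldface. The norm $\norm{\cdot}$ is Euclidean, $\norm{\x}_\D=\norm{\D^{1/2}\x}$, and $[t]_+=\max\{t,0\}$. A bar denotes complex conjugation, and $(\cdot)^H$ is the conjugate transpose.

\section{Bridge Node System Model}\label{sec:model}
There are $L\ge2$ nodes. Node $j$ holds $\x_j\in\mathbb R^n$ and is linked to a set $\mathcal B_j$ of bridges, and bridge $k$ holds $\z_k\in\mathbb R^n$. The bipartite graph of nodes and bridges is connected. Each link has a weight $c_{jk}>0$ and carries the constraint $\sqrt{c_{jk}}(\x_j-\z_k)=0$. Unit weights give the scheme of \cite{KM}. Stacking the constraints, we obtain
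\begin{equation}\label{prob}
\min_{\x,\z}\ f(\x)\quad\text{subject to}\quad\E_1\x+\E_2\z=0 .
\end{equation}
The matrix $\D=\E_1^T\E_1$ is diagonal, with entries $d_j=\sum_kc_{jk}$. For $0<m\le M$, let $\mathcal F(m,M)$ be the class of functions $f$ such that $f-\frac m2\norm{\cdot}_\D^2$ and $\frac M2\norm{\cdot}_\D^2-f$ are convex, and put $\kappa=M/m$.

An $m_f$-strongly convex function with an $M_f$-Lipschitz gradient, as in \cite{KM}, belongs to this class with $m=m_f/\max_jd_j$ and $M=M_f/\min_jd_j$. The two classes coincide when all $d_j$ are equal. This can be arranged on any network by taking $c_{jk}=1/|\mathcal B_j|$.

With $L_\rho=f(\x)+\la^T(\E_1\x+\E_2\z)+\frac\rho2\norm{\E_1\x+\E_2\z}^2$, the ADMM iterations are
\begin{equation}\label{admm}
\begin{aligned}
\x^{r+1}&=\arg\min_\x L_\rho(\x,\z^r,\la^r),\qquad
\z^{r+1}=\arg\min_\z L_\rho(\x^{r+1},\z,\la^r),\\
\la^{r+1}&=\la^r+\rho(\E_1\x^{r+1}+\E_2\z^{r+1}).
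\end{aligned}
\end{equation}
We assume $\E_2^T\la^0=0$. This holds for $\la^0=0$, and it holds after one iteration from any starting point.

Let $\Sm$ be the orthogonal projector onto the range of $\E_2$, and define
\[
\U=\E_1\D^{-1/2},\qquad\PP=\U^T\Sm\U,\qquad\W=\I-\PP .
\]
The matrix $\PP$ describes the random walk from a node to a bridge and back to a node. Since $\U^T\U=\I$, the spectrum of $\W$ lies in $[0,1]$. By connectivity, $\ker\W=\{\D^{1/2}\x:\x_1=\dots=\x_L\}$. The \emph{spectral gap} $\gamma\in(0,1]$ is the smallest positive eigenvalue of $\W$. It does not depend on $n$.

Let $(\x^*,\z^*)$ solve \eqref{prob}, and measure the initial error by
\[
I_0=\norm{\E_2(\z^0-\z^*)}+\rho^{-1}\norm{\D^{-1/2}(\E_1^T\la^0+\nabla f(\x^*))}.
\]
For a fixed network and fixed $m,M,\rho$, the \emph{worst-case rate} $\delta^*$ is the supremum of all $\sigma\ge0$ for which some constant $C$ satisfies
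\begin{equation}\label{def}
\norm{\x^{r+1}-\x^*}_\D\le C\,I_0\,(1+\sigma)^{-r}
\end{equation}
for all $n$, all $f\in\mathcal F(m,M)$, all starting points and all $r\ge0$.

\section{Convergence of the ADMM Iterations}\label{sec:main}
\subsection{The Worst-Case Rate}
Put $a=m/\rho$, $b=M/\rho$ and $p=1-\gamma$. Define
\begin{equation}\label{delta}
\delta=\min\left\{a,\ \ \sqrt{\frac{1+a}{p}}-1,\ \ \frac{2\gamma}{b+\sqrt{[b^2-4p\gamma]_+}}\right\},
\end{equation}
where the middle term is infinite if $p=0$. Let $\kappa_0=\max\{7,\,1+(16/\gamma)^{1/5}\}$.

\begin{theorem}\label{thm1}
The following statements hold for every network, all $0<m\le M$ and all $\rho>0$.
\begin{enumerate}
\item The worst-case rate satisfies
\begin{equation}\label{sandwich}
\frac1\delta\le\frac1{\delta^*}\le\Big(1+\frac{16}{\kappa^2}\Big)\frac1\delta+3 .
\end{equation}
\item We have $\delta^*=\delta$ if
\begin{equation}\label{cond}
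\frac1\delta\ge\frac1\gamma+1,\qquad\text{or if}\qquad
\frac1\delta<\frac1\gamma-2,\quad6\delta^2\le\gamma,\quad4\delta^5\le\gamma^3 .
\end{equation}
In particular, if $\kappa\ge\kappa_0$, then $\delta^*=\delta$ for every $\rho$ with $1/\delta\notin[1/\gamma-2,\,1/\gamma+1)$.
\item Under \eqref{cond}, the bound \eqref{def} holds with $C=120\,\sigma^{-2}(\delta-\sigma)^{-3}$ for every $\sigma\in(0,\delta)$ with $1/\sigma\notin(1/\gamma-2,\,1/\gamma+1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:thm1}.
\end{proof}

The inequality $\delta^*\le\delta$ is elementary. The three terms of \eqref{delta} come from the consensus mode, an oscillating mode and an overdamped mode of separable quadratics. The content of the theorem is that no other objective is slower. Because these examples are separable, the theorem is unchanged if the class is restricted to $f(\x)=\sum_jf_j(\x_j)$.

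The condition on $\kappa$ is mild: $\kappa\ge8$ suffices whenever $\gamma\ge10^{-3}$. The bridge variables and multipliers converge R-linearly at the same rate as $\x^r$, since $\z^r-\z^*$ and $\la^r-\la^{r-1}$ are linear functions of $\x^r-\x^*$. We do not assert a one-step contraction in a fixed norm.

\subsection{Selection of the Penalty Parameter $\rho$}
\begin{theorem}\label{thm2}
If $\kappa\gamma\ge p$, let $\delta_\opt=\sqrt{\gamma/(\kappa-p)}$. Otherwise, let $\delta_\opt$ be the unique positive root $\sigma$ of
\begin{equation}\label{cubic}
p\sigma^2(\kappa\sigma+2\kappa-1)=\gamma(\kappa\sigma+1).
\end{equation}
Then $\delta$ has the maximum value $\delta_\opt$, attained only at
\[
\rho_\opt=\frac{M\delta_\opt}{p\delta_\opt^2+\gamma}.
\]
If $\kappa\ge1/\gamma+3$ or $\kappa_0\le\kappa\le1/\gamma-4$, then $\rho_\opt$ is also the unique maximizer of $\delta^*$, and $\delta^*(\rho_\opt)=\delta_\opt$. In all cases,
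\[
\frac1{\delta^*(\rho_\opt)}\le\Big(1+\frac{16}{\kappa^2}\Big)\sqrt{\frac{2\kappa-1}\gamma}+3 .
\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:thm2}.
\end{proof}

As an example, take equal $d_j$, $\gamma=0.01$ and $\kappa=200$. The exact optimal time constant is $1/\delta^*\approx141$. The bound of \cite[Theorem 2]{MNG}, converted from squared error to error, gives about $4010$.

\subsection{Necessity of the Exceptions}
Theorem~\ref{thm1} excludes an interval of values of $1/\delta$ and, for fixed $\kappa$, very small values of $\gamma$. The formula \eqref{delta} fails in both places.

\begin{theorem}\label{thm3}
For $\rho=\rho_\opt$, the strict inequality $\delta^*<\delta$ holds
\begin{enumerate}
\item on every network with $\gamma<1/2$ when $\kappa=1/\gamma-1$, in which case $1/\delta=1/\gamma-1$;
\item for every fixed $\kappa>1$, on a sequence of networks with $\gamma\to0$ and $1/\delta<1/\gamma-2$.
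\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:thm3}.
\end{proof}
The slow objectives built there lie in $\mathcal F(m,M)$, but they need not be separable.

\subsection{Relation to the Bound of Khanna and Murthy}\label{sec:KM}
Take a ring of $30$ nodes with unit weights, in which each node is a bridge for itself and its two neighbors. Let $f(\x)=\sum_j\norm{\x_j-\mathbf c_j}^2$, which is the M-step objective of CB-DSBL. Theorems 1 and 2 of \cite{KM} predict the factor $2/3$ per iteration. It is stated there for the error and derived for the squared error.

On this network, $\gamma=1-\frac19(1+2\cos\frac\pi{15})^2<0.029$. Lemma~\ref{lem:delta} below gives $\delta\le\sqrt{\gamma/p}<0.173$ for every $\rho$, and its examples have exactly the above form. Since $1.173^2<3/2$, neither reading of the prediction holds. The faulty step is the use of $\norm{\E_1^T\vv}\ge\sigma_{\min}(\E_1)\norm{\vv}$ for the multiplier error $\vv$. That inequality is guaranteed only on the range of $\E_1$.

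\section{Conclusions}
We determined the exact worst-case linear rate of bridge node ADMM over all smooth strongly convex objectives, and the optimal penalty, for all parameters outside an explicit set. For a given class $\mathcal F(m,M)$, this rate depends on the network only through its spectral gap, so bridges should be chosen with the gap in mind. On the exceptional set we proved the bounds \eqref{sandwich} and showed that the formula can fail. The exact rate on that set, and its true extent, remain open.

\appendices
\section{Derivation of the Error Recursion}
The $\z$-update and the $\la$-update give $\E_2^T\la^r=0$ and $\E_2\z^{r+1}=-\Sm\E_1\x^{r+1}$ for all $r\ge0$. Define
\begin{align*}
\e^r&=\D^{1/2}(\x^r-\x^*),&\g^r&=\rho^{-1}\D^{-1/2}(\nabla f(\x^r)-\nabla f(\x^*)),\\
\om^r&=-\U^T\E_2(\z^r-\z^*),&\y^r&=\rho^{-1}\D^{-1/2}(\E_1^T\la^r+\nabla f(\x^*)).
\end{align*}
The three updates in \eqref{admm} become
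\begin{equation}\label{rec}
\g^{r+1}+\e^{r+1}=\om^r-\y^r,\qquad\om^{r+1}=\PP\e^{r+1},\qquad\y^{r+1}=\y^r+\W\e^{r+1}.
\end{equation}
Here $\g^r=\nabla F(\e^r)$, where
\[
F(\e)=\rho^{-1}\big[f(\x^*+\D^{-1/2}\e)-f(\x^*)-\ip{\nabla f(\x^*)}{\D^{-1/2}\e}\big].
\]
This function has \emph{curvature in $[a,b]$}, by which we mean that $F(0)=0$, $\nabla F(0)=0$, and both $F-\frac a2\norm{\cdot}^2$ and $\frac b2\norm{\cdot}^2-F$ are convex.

If $\x$ is a consensus vector, then $\E_1\x$ is in the range of $\E_2$ and $\ip{\nabla f(\x^*)}{\x}=0$. Hence $\y^r\perp\ker\W$ for all $r$. Also, $\norm{\om^0}+\norm{\y^0}\le I_0$.

Write $\hat\e(\zeta)=\sum_{r\ge0}\e^{r+1}\zeta^r$, and similarly for other sequences that start at index $1$. Throughout the Appendix, $s=1-\zeta$. Summing \eqref{rec} gives
\begin{equation}\label{gen}
\hat\g+\K\hat\e=\h,\qquad\K=s\PP+\W/s,\qquad\h=\om^0-\y^0/s .
\end{equation}
On the eigenspace of $\W$ with eigenvalue $w$, and for a scalar $h$, the matrix $\K+h\I$ acts as $Q_h/s$, where
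\[
Q_h=(1-w)s^2+hs+w .
\]

\section{Proof of Theorem~\ref{thm1}}\label{app:thm1}
For $\sigma>0$, define
\[
R=1+\sigma,\qquad a_\sigma=\max\{\sigma,\,pR^2-1\},\qquad b_\sigma=p\sigma+\gamma/\sigma .
\]
The function $a_\sigma$ is strictly increasing, and it equals $\sigma$ exactly when $p\sigma\le\gamma$. The function $b_\sigma$ is strictly decreasing as long as $p\sigma^2\le\gamma$. We use three lemmas, which are proved in Appendices~\ref{app:delta}--\ref{app:mult}.

\begin{lemma}\label{lem:delta}
The number $\delta$ is the largest $\sigma$ such that $p\sigma^2\le\gamma$, $a_\sigma\le a$ and $b\le b_\sigma$. Moreover, $(\kappa-p)\delta^2\le\gamma$, $\kappa\delta^2\le2\gamma$, $\delta\le1$ and $\delta^*\le\delta$.
\end{lemma}

A series $\Pi(\zeta)=1-\sum_{j\ge1}\pi_j\zeta^j$ is called \emph{admissible} if $\pi_j\ge0$ and $\sum_j\pi_jR^{2j}\le1$. On the circle $|\zeta|=R$ it satisfies $|\Pi-1|\le1/R$, and therefore
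\begin{equation}\label{Pibound}
\re\Pi\ge\sigma/R,\qquad|\Pi|\le(2+\sigma)/R .
\end{equation}
The next lemma is the known weighted Zames--Falb inequality \cite{LRP,BLR}.

\begin{lemma}\label{lem:ZF}
Let $F$ have curvature in $[a_1,b_1]$ with $a_1<b_1$, and let $\Pi$ be admissible. For any points $\e^1,\dots,\e^N$, put $\uu^r=\nabla F(\e^r)-a_1\e^r$ and $\vv^r=b_1\e^r-\nabla F(\e^r)$. Then
\[
\sum_{r=1}^NR^{2r}\Big\langle\vv^r,\ \uu^r-\sum_{j=1}^{r-1}\pi_j\uu^{r-j}\Big\rangle\ge0 .
\]
\end{lemma}

The third lemma is the main step. It applies under either of the conditions
\[
\text{(A)}\quad\frac1\sigma\ge\frac1\gamma+1,\qquad\qquad
\text{(B)}\quad\frac1\sigma\le\frac1\gamma-2\ \text{ and }\ 6\sigma^2\le\gamma .
\]
Let $\varepsilon=0$ if $4\sigma^5\le\gamma^3$, and $\varepsilon=2\sigma^5/\gamma^2$ otherwise. Each condition implies $\sigma\le1/2$. Condition (A) also implies $\sigma\le\gamma$, and hence $\varepsilon=0$.

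\begin{lemma}\label{lem:mult}
Assume (A) or (B), and put $a'=a_\sigma+\varepsilon$ and $b'=b_\sigma$. There is an admissible $\Pi$ such that
\[
\re\big[\Pi\,Q_{a'}\overline{Q_{b'}}\big]\ge0\qquad\text{for all }|\zeta|=R\text{ and all }w\in\{0\}\cup[\gamma,1].
\]
\end{lemma}

\begin{proposition}\label{prop}
Assume (A) or (B), and suppose that $\sigma^+=\sigma+\varepsilon/2<\delta$. Then \eqref{def} holds with $C=120\,\sigma^{-2}(\delta-\sigma^+)^{-3}$.
\end{proposition}
\begin{proof}
\emph{Step 1: slack in the curvature bounds.} We claim that
\begin{equation}\label{slack}
a-a'\ge\delta-\sigma^+,\qquad b'-b\ge(\delta-\sigma)^2/(2\sigma).
\end{equation}
Under (A), we have $a'=\sigma$ and $a\ge\delta$. Under (B), we have $pR\ge1$, so $a\ge p(1+\delta)^2-1\ge a_\sigma+2(\delta-\sigma)$. This gives the first inequality. For the second, Lemma~\ref{lem:delta} yields
\[
b'-b\ge b_\sigma-b_\delta=\frac{(\delta-\sigma)(\gamma-p\sigma\delta)}{\sigma\delta}\ge\frac{\gamma(\delta-\sigma)^2}{\sigma\delta^2}\ge\frac{(\delta-\sigma)^2}{2\sigma}.
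\]

\emph{Step 2: a strict frequency inequality.} Put $a_1=(a+a')/2$, $b_1=(b+b')/2$ and $\mu=(a-a')(b'-b)/4$. Take $\Pi$ from Lemma~\ref{lem:mult}, and fix $\zeta$ with $|\zeta|=R$. Write $\Pi=(1+\ii\tau)\re\Pi$, and let $k_1+\ii k_2$ be the eigenvalue of $\K$ that belongs to $w$. For real $h,h'$,
\[
J(h,h'):=\frac{\re[\Pi Q_h\overline{Q_{h'}}]}{|s|^2\re\Pi}=(k_1+h)(k_1+h')+k_2^2-\tau(h'-h)k_2 .
\]
Let $\theta=(b_1-a_1)/(b'-a')$, which lies in $[\frac12,1)$. The terms in $\tau$ cancel in $J(a_1,b_1)-\theta J(a',b')$. Since $J(a',b')\ge0$,
\begin{equation}\label{margin}
J(a_1,b_1)\ge\min_{k\in\mathbb R}\big[(k+a_1)(k+b_1)-\theta(k+a')(k+b')\big]=\frac{\theta(a_1-a')(b'-b_1)}{1-\theta}\ge\mu .
\end{equation}

\emph{Step 3: a summable continuation.} Fix $N\ge1$. Keep the true iterates up to index $N$, and continue \eqref{rec} with $\g^r=b_1\e^r$ for $r>N$. Apply \eqref{gen} to this linear tail, recalling that $\y^N\perp\ker\W$. Its generating function can have poles only at $s=-b_1$ and at the zeros of $Q_{b_1}$ with $w\in[\gamma,1]$.

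All these points satisfy $|1-s|>R$. First, $b_1>a_\sigma\ge\sigma$. Second, a nonreal zero has $|1-s|^2=(1+b_1)/(1-w)>(1+a_\sigma)/p\ge R^2$. Third, a real zero is of the form $s=-u$ with $u>0$, and $u\le\sigma$ would give the contradiction $b_1=(1-w)u+w/u\ge pu+\gamma/u\ge b_\sigma$. Thus $\hat\e$ and $\hat\g$ converge on a disc of radius larger than $R$.

\emph{Step 4: the estimate.} Put $\uu^r=\g^r-a_1\e^r$ and $\vv^r=b_1\e^r-\g^r$, so that $\vv^r=0$ for $r>N$. By Lemma~\ref{lem:ZF} and Parseval's identity, the mean of $\re[\Pi\hat\vv^H\hat\uu]$ over $|\zeta|=R$ is nonnegative. By \eqref{gen},
\[
\hat\uu=\h-(\K+a_1\I)\hat\e,\qquad\hat\vv=(\K+b_1\I)\hat\e-\h .
\]
On the circle, $\sigma\le|s|\le2+\sigma$. Hence $\norm\K\le2/\sigma$ and $\norm\h\le I_0/\sigma$. Also, $a_1<b_1<b_\sigma\le1/\sigma$. Expanding in an orthonormal eigenbasis of $\W$ and using \eqref{Pibound} and \eqref{margin}, we get
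\[
R\re[\Pi\hat\vv^H\hat\uu]\le-\mu\sigma\norm{\hat\e}^2+(2+\sigma)\frac{6I_0}{\sigma^2}\norm{\hat\e}.
\]
Averaging and applying the Cauchy--Schwarz inequality gives
\[
R^{N-1}\norm{\e^N}\le\Big(\sum_{r\ge0}R^{2r}\norm{\e^{r+1}}^2\Big)^{1/2}\le\frac{15I_0}{\mu\sigma^3}.
\]
The claim now follows from \eqref{slack}.
\end{proof}

We can now prove Theorem~\ref{thm1}. Under \eqref{cond}, each $\sigma$ in part 3 satisfies (A) or (B) with $\varepsilon=0$, so Proposition~\ref{prop} gives part 3. Letting $\sigma\uparrow\delta$ and using $\delta^*\le\delta$ gives $\delta^*=\delta$. If $\kappa\ge\kappa_0$, then $\delta^2\le\gamma/(\kappa-1)$ implies $6\delta^2\le\gamma$ and $4\delta^5\le\gamma^3$. This proves part 2.

For part 1, put $\sigma_1=\delta/(1+16/\kappa^2)$. The minimum of $\kappa(1+16/\kappa^2)^2$ is attained at $\kappa^2=48$ and exceeds $12$. Together with $\kappa\delta^2\le2\gamma$, this gives $6\sigma_1^2\le\gamma$. Moreover, every $\sigma\le\sigma_1$ satisfies
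\[
\sigma^+\le\sigma(1+\delta^4/\gamma^2)\le\sigma_1(1+4/\kappa^2)<\delta .
\]
If $1/\sigma_1\notin(1/\gamma-2,1/\gamma+1)$, apply Proposition~\ref{prop} with $\sigma=\sigma_1$. Otherwise, apply it with $1/\sigma=1/\gamma+1$, which lies between $1/\sigma_1$ and $1/\sigma_1+3$. In both cases $1/\delta^*\le1/\sigma_1+3$, which proves \eqref{sandwich}.\qed

\section{Proof of Lemma~\ref{lem:delta}}\label{app:delta}
The inequality $a_\sigma\le a$ says that $\sigma$ is at most each of the first two terms of \eqref{delta}. Call the third term $\delta_3$.

If $b^2\ge4p\gamma$, then $\delta_3$ is the smallest root of $p\sigma^2-b\sigma+\gamma$, and $p\delta_3^2\le\gamma$. For $p\sigma^2\le\gamma$, the inequality $b\le b_\sigma$ is then equivalent to $\sigma\le\delta_3$. If $b^2<4p\gamma$, then $b<b_\sigma$ for all $\sigma$, and $\delta_3>\sqrt{\gamma/p}$. In this case $a<2\sqrt{p\gamma}$, so the second term of \eqref{delta} is smaller than $\sqrt{\gamma/p}$. This proves the first assertion.

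Next, $\kappa\delta\le\kappa a=b\le b_\delta$ gives $\kappa\delta^2\le p\delta^2+\gamma\le2\gamma$. Since $\kappa-p\ge\gamma$, we also get $\delta\le1$.

If \eqref{def} holds, then $\hat\e$ is analytic in $|\zeta|<1+\sigma$. To prove $\delta^*\le\delta$, it therefore suffices to exhibit a pole with $|\zeta|\le1+\delta$. Take $\z^0=0$, $\la^0=0$ and $f(\x)=\frac{\rho h}2\norm{\x-\mathbf c}_\D^2$ with $h\in\{a,b\}$. Let $\vv=\D^{1/2}\mathbf c\ne0$.

If $\W\vv=0$, then $\om^0=-\vv$ and $\y^0=0$, so $\hat\e=-\vv/(h+s)$. For $h=a$ there is a pole at $\zeta=1+a$.

If $\W\vv=\gamma\vv$, then $\x^*=0$, $\om^0=0$ and $\y^0=-h\vv$, so $\hat\e=h\vv/(ps^2+hs+\gamma)$. For $h=a$ and $p>0$, the two poles in $\zeta$ have product $(1+a)/p$, so one has modulus at most $\sqrt{(1+a)/p}$. For $h=b$ and $b^2\ge4p\gamma$, there is a pole at $\zeta=1+\delta_3$. These cases cover every term that can attain the minimum in \eqref{delta}.\qed

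\section{Proof of Lemma~\ref{lem:ZF}}
Let $\beta=b_1-a_1$ and $\phi=F-\frac{a_1}2\norm{\cdot}^2$. The function $\phi$ is convex with a $\beta$-Lipschitz gradient. Put $\e^r=\uu^r=\vv^r=0$ for $r\le0$, and let $\psi_r=\beta(\ip{\uu^r}{\e^r}-\phi(\e^r))-\frac12\norm{\uu^r}^2$. Since $\vv^r=\beta\e^r-\uu^r$,
\[
\ip{\vv^r}{\uu^r-\uu^l}-\psi_r+\psi_l=\beta\big[\phi(\e^r)-\phi(\e^l)-\ip{\uu^l}{\e^r-\e^l}\big]-\tfrac12\norm{\uu^r-\uu^l}^2\ge0 .
\]
The last step is the standard inequality for smooth convex functions \cite[Theorem 2.1.5]{Nesterov}. Taking $r=0$ shows that $\psi_l\ge0$.

Now combine the inequalities for $l=r-j$ with weights $\pi_j$, and the one for $l=0$ with weight $1-\sum_j\pi_j$. The $r$-th inner product in the lemma is then at least $\psi_r-\sum_j\pi_j\psi_{r-j}$. The weighted sum is therefore at least $(1-\sum_j\pi_jR^{2j})\sum_{r=1}^NR^{2r}\psi_r\ge0$.\qed

\section{Proof of Lemma~\ref{lem:mult}}\label{app:mult}
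In this proof only, $a$ and $b$ stand for $a_\sigma$ and $b_\sigma$, and $\beta=b-a$. For $|\zeta|=R$, put
\[
\Delta=R^2-1,\qquad t=|s|^2,\qquad\xi=t-\sigma^2\in[0,4R].
\]
Then $s+\bar s=t-\Delta$, $(\im s)^2=\xi(4R-\xi)/4$ and $t+\Delta=2\sigma R+\xi$.

\subsection{A Family of Multipliers}
For $0\le z_2<z_1\le R^{-2}$, let $\Pi(\zeta)=(1-z_1\zeta)/(1-z_2\zeta)$. This series is admissible, because $\pi_j=(z_1-z_2)z_2^{j-1}\ge0$ and $\sum_j\pi_jR^{2j}=1-\Pi(R^2)\le1$. Multiplying by $|1-z_2\zeta|^2$ shows that $\Pi$ is a positive multiple of $1+\ii\tau$, where
\[
\tau=\frac{\im s}{G},\qquad G=\nu t+\nu',\qquad\nu=\frac{z_1+z_2}{2(z_1-z_2)},\qquad\nu'=\frac{2+2z_1z_2R^2-(z_1+z_2)(1+R^2)}{2(z_1-z_2)} .
\]
Any value $\nu\ge1/2$ fixes the ratio $z_2/z_1$. With this ratio fixed, $\nu'=\Delta/2$ at $z_1=R^{-2}$, and $\nu'\to\infty$ as $z_1\to0$. By continuity, every $G$ with
\begin{equation}\label{adm}
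\nu\ge1/2,\qquad\nu'\ge\Delta/2
\end{equation}
comes from an admissible multiplier.

Put $\alpha=1+a-(1-w)R^2$ and $\eta=w-(1-w)t$. From $s^2=(t-\Delta)s-t$ we obtain
\begin{equation}\label{Qa}
Q_a=\alpha s+\eta\zeta,\qquad Q_b=Q_a+\beta s .
\end{equation}
Let $\Phi=\re[(1+\ii\tau)Q_a\overline{Q_b}]$. Since $\zeta\bar s=-(t+\Delta)/2-\ii\im s$,
\begin{equation}\label{Phi}
\Phi=\underbrace{\alpha^2t+\eta^2R^2-\alpha\eta(t+\Delta)}_{=|Q_a|^2}+\beta(\alpha t-\eta\Theta),\qquad\Theta=\frac{t+\Delta}2-\frac{(\im s)^2}{G}.
\end{equation}
It remains to choose $G$.

\subsection{The Multiplier under Condition (A)}
Here $a=\sigma\le1/2$ and $\gamma\ge\sigma/(1-\sigma)$, so $\beta=\gamma(1-\sigma^2)/\sigma\ge R$. Choose
\[
G=G_1+\frac\xi2,\qquad G_1=\frac{2R\beta}{\beta+2R}\ge\frac{2R}3 .
\]
Then $\nu=1/2$ and $\nu'=G_1-\sigma^2/2\ge\sigma R-\sigma^2/2=\Delta/2$, so \eqref{adm} holds. This choice gives
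\[
\beta\Theta=\beta\sigma R-R\xi+\frac{(\beta+R)\xi^2}{2G_1+\xi}.
\]
We substitute this expression and $\alpha=R(wR-\sigma)$ in \eqref{Phi}. Collecting powers of $\xi$ in the polynomial part yields
\begin{equation}\label{PhiA}
\Phi=(1-\sigma^2)^2w(w-\gamma)+\xi Rw(\beta-R+2Rw)-\frac{\eta(\beta+R)\xi^2}{2G_1+\xi}.
\end{equation}
For $w\in\{0\}\cup[\gamma,1]$, the first term is nonnegative. The second is at least $(\beta+R)w^2\xi$, because $\beta\ge R\ge1\ge w$. Thus $\Phi\ge0$ if $\eta\le0$. If $\eta>0$, then $\eta\le w$ and $\xi/(2G_1+\xi)\le t/(1+t)<w$. The subtracted term is then at most $(\beta+R)w^2\xi$, and again $\Phi\ge0$.

\subsection{The Multiplier under Condition (B)}
Here $6\sigma^2\le\gamma\le\sigma/(1+2\sigma)$, so $\sigma<1/6$ and $\Delta<1$. Put $t_0=\gamma/p\le\sigma$ and $\xi_0=t_0-\sigma^2>0$. Then $pR\ge1$, and
\[
a=pR^2-1,\qquad\beta=\frac{pR\xi_0}\sigma\ge\frac{5\gamma}{6\sigma},\qquad1-b=\frac{(1-\sigma)(p\sigma-\gamma)}\sigma\ge\frac{\sigma(1-\sigma)}{1+2\sigma}\ge\frac{5\sigma}8 .
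\]
Define
\[
q=\max\{b,\sqrt{3\sigma^2/\gamma}\},\qquad\varphi=1-q^2,\qquad\nu_0=\frac{(2+\sigma)^2-t_0}{2(t_0+\Delta)} .
\]
The bounds above give $\varphi\ge\sigma$ and $\nu_0\ge2/(3\sigma)$. Choose
\[
G=\nu_0(q^2\xi_0+\varphi\xi).
\]
Then $\nu=\nu_0\varphi\ge2/3$ and $\nu'=\nu_0(q^2t_0-\sigma^2)\ge4\sigma/3\ge\Delta/2$, so \eqref{adm} holds.

Let $\theta=\xi/\xi_0$ and $\eta_0=\gamma-pt=p\xi_0(1-\theta)$. The expression $G(\eta_0-\beta\Theta/R^2)$ is a quadratic polynomial in $\xi$. It vanishes at $\xi=0$, where $\Theta=\sigma R$. It also vanishes at $\xi=\xi_0$, where $\eta_0=0$ and, by the choice of $\nu_0$, $\Theta=0$. Comparing leading coefficients, we find
\begin{equation}\label{ell}
\frac{\beta\Theta}{R^2}=(1-\ell)\eta_0,\qquad\ell=\frac{c\,\varphi\theta}{q^2+\varphi\theta},\qquad c=1+\frac{\beta(2\nu+1)}{4\nu pR^2}\in[1,1+\beta].
\end{equation}
With $d=w-\gamma$, we have $\alpha=R^2d$ and $\eta=\eta_0+d(1+t)$. Hence \eqref{Phi} becomes
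\begin{equation}\label{PhiB}
\Phi/R^2=\eta\big(\ell\eta_0+d(1-\Delta)\big)+dt(R^2d+\beta).
\end{equation}
We distinguish four cases.

\emph{Case I: $w=0$.} Here \eqref{PhiB} reduces to $\Phi/R^2=t[\gamma(1-b)-\ell\eta_0]$. This is nonnegative for $\theta\ge1$. For $\theta<1$, the inequality $((1+q)\theta-q)^2\ge0$ is equivalent to
\[
\frac{\varphi\theta(1-\theta)}{q^2+\varphi\theta}\le\frac{1-q}{1+q}.
\]
Since $c\le1+b$, $p\xi_0\le\gamma$ and $q\ge b$, it follows that $\ell\eta_0\le\gamma(1-b)$. Thus $\Phi\ge0$.

\emph{Case II: $w\ge\gamma$ and $\theta\le1$.} All factors in \eqref{PhiB} are nonnegative.

\emph{Case III: $w\ge\gamma$, $\theta>1$ and $\ell\ge1$.} By \eqref{ell} and $0<-\eta_0\le pt$, we have $0\le\Theta\le pR^2t$. The quantity $\alpha t-\eta\Theta$ is affine in $w$. It equals $-\eta_0\Theta\ge0$ at $w=\gamma$ and $pR^2t-\Theta\ge0$ at $w=1$. Hence $\Phi\ge0$ by \eqref{Phi}.

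\emph{Case IV: $w\ge\gamma$, $\theta>1$ and $\ell<1$.} Now $\Theta<0$, so \eqref{Phi} gives $\Phi\ge0$ if $\eta\ge0$. Suppose that $\eta<0$, and put $A=-\eta_0\le t$. Then $0<-\eta\le A-d$, and \eqref{PhiB} gives
\[
\Phi/R^2\ge(-\eta)(\ell A-d)+\beta dt .
\]
This is nonnegative if $d\le\ell A$. In the remaining situation, $\ell A<d<A$ and
\begin{equation}\label{bad}
\Phi/R^2\ge\beta dt-(A-d)(d-\ell A).
\end{equation}
We have $(A-d)(d-\ell A)\le(1-\sqrt\ell)^2Ad$, and $\ell\ge\varphi$ because $\theta>1$. So $\Phi\ge0$ whenever
\begin{equation}\label{suff}
(1-\sqrt\varphi)^2\le\beta .
\end{equation}

Suppose first that $q=b$. Put $u=p\sigma^2/\gamma\le1/6$, so that $b=(1+u)\gamma/\sigma$ and $\beta=R(1-u)\gamma/\sigma$. We claim that $\sqrt\varphi\ge u$. This is clear if $b\le1/2$. If $b>1/2$, then $u=p\sigma(1+u)/b\le7\sigma/3$, so $u^2\le\sigma\le\varphi$. Consequently,
\[
(1-\sqrt\varphi)^2=b^2\,\frac{1-\sqrt\varphi}{1+\sqrt\varphi}\le b\,\frac{1-u}{1+u}\le\beta .
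\]

Suppose next that $q^2=3\sigma^2/\gamma$, so that $\varphi\ge1/2$. If $4\sigma^5\le\gamma^3$, then
\[
(1-\sqrt\varphi)^2=\frac{q^4}{(1+\sqrt\varphi)^2}\le\frac{9\sigma^4}{2.9\,\gamma^2}\le\frac{9\gamma}{11.6\,\sigma}\le\beta .
\]
This establishes \eqref{suff}, and hence the lemma, when $\varepsilon=0$.

Finally, let $\varepsilon=2\sigma^5/\gamma^2$. Then $\varepsilon\le\sigma/18<\beta$, and
\begin{equation}\label{mix}
\re\big[(1+\ii\tau)Q_{a+\varepsilon}\overline{Q_b}\big]=(1-\varepsilon/\beta)\,\Phi+(\varepsilon/\beta)\,|Q_b|^2 .
\end{equation}
We only need to treat points with $\Phi<0$. At such a point, $q^2=3\sigma^2/\gamma$, $\eta<0\le\alpha$, and \eqref{bad} applies. From $1-\ell\le2q^2/\theta$, $(\theta-1)^2\le\frac4{27}\theta^3$ and $\xi_0\theta\le t$, we get
\[
-\Phi\le\tfrac14R^2(1-\ell)^2A^2\le\tfrac4{27}R^2q^4p^2\xi_0t=\tfrac43pR\,\frac{\sigma^5}{\gamma^2}\,\beta t\le\varepsilon\beta t .
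\]
On the other hand, $|Q_b|^2=(\alpha+\beta)^2t+\eta^2R^2-(\alpha+\beta)\eta(t+\Delta)\ge\beta^2t$. Hence \eqref{mix} is nonnegative.\qed

\section{Proof of Theorem~\ref{thm2}}\label{app:thm2}
Let $\bar\sigma=\min\{1,\sqrt{\gamma/p}\}$. By Lemma~\ref{lem:delta}, $\delta\le\bar\sigma$. For $\sigma\le\bar\sigma$, the same lemma shows that $\delta\ge\sigma$ if and only if $M/b_\sigma\le\rho\le m/a_\sigma$. On $(0,\bar\sigma]$, the ratio $b_\sigma/a_\sigma$ decreases continuously and strictly from $\infty$ to $1$. The maximum of $\delta$ is therefore the unique solution of $b_\sigma=\kappa a_\sigma$ in this range, and the only maximizer is $\rho=M/b_\sigma$.

On the branch $p\sigma\le\gamma$, the equation gives $\sigma^2=\gamma/(\kappa-p)$. This value lies on the branch exactly when $\kappa\gamma\ge p$, and it is then at most $\bar\sigma$. On the other branch, the equation is \eqref{cubic}, which has one positive root by Descartes' rule of signs. In both cases $\delta_\opt^2\ge\gamma/(2\kappa-1)$, so \eqref{sandwich} gives the last assertion of the theorem.

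If $\kappa\ge1/\gamma+3$, then $\delta_\opt^{-2}=(\kappa-p)/\gamma\ge(1/\gamma+1)^2$. If $\kappa\le1/\gamma-4$, put $k=1/\gamma-2\ge3$. At $\sigma=1/k\le\bar\sigma$,
\[
\frac{b_\sigma}{a_\sigma}=k-\frac{2k^2}{k^2+3k+1}>k-2\ge\kappa,
\]
so $1/\delta_\opt<1/\gamma-2$. Under either hypothesis of the theorem, Theorem~\ref{thm1} now gives $\delta^*(\rho_\opt)=\delta_\opt$. Every other $\rho$ has $\delta^*\le\delta<\delta_\opt$.\qed

\section{Proof of Theorem~\ref{thm3}}\label{app:thm3}
We first show that the equality $\delta^*=\delta$ forces a two-sided multiplier to exist. The method follows \cite{PS}. Let $\mathcal Z$ be the one-point compactification of $\mathbb Z\setminus\{0\}$. For $\zeta=Re^{\ii\theta}$ with $R>1$, put
\[
\Pi_j=1-\frac{e^{\ii j\theta}}{\cosh(j\log R)},\qquad\Pi_\infty=1 .
\]

\begin{lemma}\label{lem:nec}
Suppose that $a<b$ and $\delta^*=\delta$, and let $R=1+\delta$. There is a probability measure $\pi$ on $\mathcal Z$ such that $\Pi=\int\Pi_j\,d\pi(j)$ satisfies $\re[\Pi Q_a\overline{Q_b}]\ge0$ for all $\theta$ and all eigenvalues $w$ of $\W$.
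\end{lemma}
\begin{proof}
Each pair $(\theta,w)$ defines a continuous function $j\mapsto-\re[\Pi_jQ_a\overline{Q_b}]$ on $\mathcal Z$. If the convex hull of these functions misses the open cone of strictly positive functions, the Hahn--Banach and Riesz theorems provide $\pi$.

Otherwise, some finite combination with pairs $(\theta_k,w_k)$ and weights $\mu_k>0$ is strictly positive. It depends continuously on $R$ in the supremum norm. We may therefore decrease $R$ to a value in $(1,1+\delta)$ and keep it positive. With $\zeta_k=Re^{\ii\theta_k}$, put
\[
C_j=-\sum_k\mu_k\re\big[e^{\ii j\theta_k}(Q_a\overline{Q_b})(\zeta_k,w_k)\big].
\]
Then $C_0>0$ and $C_j\le C_0\cosh(j\log R)$ for all integers $j$.

Give each $k$ its own pair of coordinates in $\mathbb R^n$, identified with $\mathbb C$. In these coordinates, let $\vv_k$ be a unit eigenvector of $\W$ for $w_k$, and define the $k$-th components of a trajectory by
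\[
\e^r=\sqrt{\mu_k}\,s_k\zeta_k^{-r}\vv_k,\qquad\g^r=-\K(\zeta_k)\e^r,\qquad\om^r=\PP\e^r,\qquad\y^r=\W\e^r/s_k .
\]
These sequences satisfy \eqref{rec}. Put $\uu^r=\g^r-a\e^r$, $\vv^r=b\e^r-\g^r$ and $\psi_r=C_0R^{-2r}/2$. Then $\ip{\vv^r}{\uu^l}=R^{-r-l}C_{r-l}$, and so
\[
\ip{\vv^r}{\uu^r-\uu^l}-\psi_r+\psi_l=R^{-r-l}\big[C_0\cosh((r-l)\log R)-C_{r-l}\big]\ge0 .
\]
The left side remains nonnegative if we add an index $\infty$ with $\e^\infty=\uu^\infty=\vv^\infty=0$ and $\psi_\infty=0$. Hence the convex function
\[
\Psi(\uu)=\sup_{0\le r\le\infty}\big\{\psi_r+\ip{\vv^r}{\uu-\uu^r}\big\}
\]
has $\vv^r\in\partial\Psi(\uu^r)$ for all $r$. The convex conjugate $\phi$ of $(\Psi+\frac12\norm{\cdot}^2)/(b-a)$ has a $(b-a)$-Lipschitz gradient, and $\nabla\phi(\e^r)=\uu^r$. Thus $F=\phi+\frac a2\norm{\cdot}^2$ has curvature in $[a,b]$, and $\nabla F(\e^r)=\g^r$.

Take $f(\x)=\rho F(\D^{1/2}\x)$, for which $\x^*=0$. Choose $\z^0$ with $\E_2\z^0=-\Sm\U\e^0$, and let $\la^0$ have the components $\rho(\I-\Sm)\U\e^0/s_k$. Then ADMM follows the trajectory above, whose norm is a positive constant times $R^{-r}$. This gives $\delta^*\le R-1<\delta$, a contradiction.
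\end{proof}

The multiplier in Lemma~\ref{lem:nec} is analytic in the strip $|\im\theta|<\log R$, and $\re\Pi>0$ for real $\theta$. We show that no such multiplier exists in the two situations of the theorem.

\emph{Part 1.} Theorem~\ref{thm2} gives $a=\delta=\gamma/p<1$, $b=1$ and $R=1/p$. Put $t=|s|^2$ and $Z=(s+a)(\bar s+1)$. For $w=0$, we have $Q_a\overline{Q_b}=tZ$. For $w=\gamma$, we have $Q_a=(\gamma-pt)\zeta$ as in \eqref{Qa}, and $Q_b=p(s+1)(s+a)$. Since $\zeta(\bar s+a)=-R(s+a)$, this gives $Q_a\overline{Q_b}=-(\gamma-pt)Z$.

The arc on which $pt<\gamma$ is open, and it is nonempty because $p\delta^2<\gamma$. On this arc the two inequalities of Lemma~\ref{lem:nec} force $\re[\Pi Z]=0$. By real analyticity in $\theta$, the identity holds on the whole circle. At $\zeta=-R$, however, $Z$ is real and positive and $\re\Pi>0$. This is a contradiction.

\emph{Part 2.} Take a tree made of a hub and two paths of each length $l=N,\dots,2N$ attached to it. Place one bridge on each edge, with unit weights. Then $\PP$ is similar to the lazy simple random walk on the tree.

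Consider the function equal to $\pm\sin(k\pi/(2l))$ at distance $k$ from the hub on the two paths of length $l$, and to zero elsewhere. It shows that $\sin^2(\pi/(4l))$ is an eigenvalue of $\W$. After the hub is deleted, this is the smallest eigenvalue of the block of $\W$ belonging to such a path, since the eigenvector is positive there. Cauchy interlacing therefore gives $\gamma=\sin^2(\pi/(8N))$. As $N\to\infty$, the ratios $w/\gamma$ become dense in $[1,4]$.

By Theorem~\ref{thm2}, $\gamma/\delta^2\to2\kappa-1$, $a/\delta\to2$ and $b/\delta\to2\kappa$. In particular, $1/\delta<1/\gamma-2$ for large $N$. Suppose that $\delta^*=\delta$ for infinitely many $N$. Put $\theta=\vartheta\log R$ and $x=j\log R$. The multiplier of Lemma~\ref{lem:nec} can be written as $-\ii A_N\vartheta+B_N(\vartheta)$, where
\[
A_N=\int\frac{x}{\cosh x}\,d\pi,\qquad B_N(\vartheta)=\int\Big(1-\frac{e^{\ii x\vartheta}-\ii x\vartheta}{\cosh x}\Big)d\pi .
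\]
At $j=\infty$ the integrands are $0$ and $1$, respectively. For $|\im\vartheta|\le1/2$ and an absolute constant $C_1$,
\[
|e^{\ii x\vartheta}-1-\ii x\vartheta|\le\tfrac12|\vartheta|^2x^2e^{|x|/2}\le C_1|\vartheta|^2(\cosh x-1).
\]
Hence $|B_N(\vartheta)|\le(1+C_1|\vartheta|^2)B_N(0)$. Divide the multiplier by $|A_N|+B_N(0)>0$. By Montel's theorem, a subsequence converges in the open strip to an analytic function $\Pi=-\ii A\vartheta+B(\vartheta)$, with $A$ real and
\begin{equation}\label{limit}
|A|+B(0)=1,\qquad|B(\vartheta)|\le(1+C_1|\vartheta|^2)B(0).
\end{equation}

Fix a real $\vartheta$ with $2\kappa-1<1+\vartheta^2<4(2\kappa-1)$, and a small real $d$. Choose eigenvalues $w$ with $w/\delta^2\to1+\vartheta^2+d$. Since $s/\delta\to-(1+\ii\vartheta)$, we have $Q_a/\delta^2\to d$ and $Q_b/\delta^2\to d-2(\kappa-1)(1+\ii\vartheta)$. Lemma~\ref{lem:nec} gives, in the limit,
\[
d\,\re\big[\Pi(\vartheta)\big(d-2(\kappa-1)(1-\ii\vartheta)\big)\big]\ge0 .
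\]
As $d$ may have either sign, $\re[\Pi(\vartheta)(1-\ii\vartheta)]=0$ on an interval, and hence for all real $\vartheta$. At $\vartheta=0$ this gives $B(0)=0$, so $B\equiv0$ by \eqref{limit}. The identity then reads $A\vartheta^2=0$, which contradicts $|A|=1$. Therefore $\delta^*<\delta$ for all large $N$.\qed

\end{document}
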